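# An Elementary Proof of the Mak–Rong–Zhang Theorems on Appointment Scheduling and Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study appointment scheduling when only the mean and variance of each real-valued job duration are known and the planner minimizes the worst-case expected cost of waiting and overtime. Mak, Rong, and Zhang found a formula for the time allowances that is optimal whenever it is nonnegative. They also proved that increasing order of variance is an optimal sequence whenever the formula is nonnegative for that sequence. Their proof passes through a conic reformulation and its Lagrangian dual. We prove both results, under the same hypotheses, from two pathwise bounds on the waiting times and the Cauchy–Schwarz inequality, without any duality theorem. The same bounds give the corresponding results for known means and bounded nonnegative supports, under an interiority condition and, for sequencing, a common relative position of the means in their supports.

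*Keywords:* appointment sequencing; distributionally robust optimization; marginal moments; newsvendor problem

## 1. Introduction

A clinic or an operating room must announce starting times before it knows how long each job will take. A job that overruns its slot delays the patients behind it and may cause overtime. The planner can limit these costs through the lengths of the slots (*scheduling*) and through the order of the jobs (*sequencing*).

A common sequencing rule is increasing order of variance (OV). Mak, Rong, and Zhang (2015), hereafter MRZ, proved that OV is optimal for any number of jobs in a min–max model with known means and variances, provided that their closed-form allowances are nonnegative. This paper gives a short proof of that theorem and of the closed form behind it. We begin with the model, earlier work, and an outline of the argument.

### 1.1. The Model

One server processes jobs $1,\ldots,n$, for now in that order. Given a horizon $T>0$, the planner chooses allowances from
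$$\mathcal S=\Big\{\mathbf s\ge 0:\ \sum_{i=1}^n s_i\le T\Big\}.$$
Write $x^+=\max\{x,0\}$. Durations $\mathbf p$ produce waiting times $W_1,\ldots,W_n$ and overtime $W_{n+1}$ through
$$W_1=0,\qquad W_{i+1}=(W_i+p_i-s_i)^+. \tag{1}$$
With overtime rate $\gamma>0$, the cost is $f(\mathbf s,\mathbf p)=\sum_{i=2}^n W_i+\gamma W_{n+1}$.

The joint distribution of the random durations $\tilde{\mathbf p}$ is known only to lie in a family $\mathcal F$. The scheduling problem is
$$\min_{\mathbf s\in\mathcal S}C(\mathbf s),\qquad\text{where}\quad C(\mathbf s)=\sup_{F\in\mathcal F}E_F[f(\mathbf s,\tilde{\mathbf p})]. \tag{2}$$

We consider two families, both of which allow arbitrary dependence between jobs.

- In the *mean-variance model*, $\mathcal F$ contains all distributions on $\mathbb R^n$ under which $\tilde p_i$ has mean $\mu_i$ and standard deviation $\sigma_i>0$.
- In the *mean-support model*, $\mathcal F$ contains all distributions under which $\tilde p_i$ has mean $\mu_i$ and lies in a given bounded interval.

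For a permutation $\psi$, let $G(\psi)$ be the value of (2) when job $\psi_i$ is in position $i$. The sequencing problem is to minimize $G$. Throughout, we write
$$B=\sum_{i=1}^n\mu_i-T,\qquad \pi_i=n+\gamma-i.$$
The excess workload $B$ does not depend on the sequence. The weight $\pi_i$ is the cost of a unit of delay that arises in position $i$ and lasts until the end of the day. Note that $\pi_1>\cdots>\pi_n=\gamma$.

### 1.2. Related Literature

For independent durations with known distributions, OV can be suboptimal (Kong et al. 2016), and de Kemp et al. (2021) bound its loss under distributional assumptions. Robust models have also been studied with known covariances (Kong et al. 2013), partially known covariances (Padmanabhan et al. 2018), and known marginal distributions (Chen et al. 2022). These three papers focus on convex formulations and their tractability.

The only earlier proof that we know of the MRZ theorems is the original one. It writes $f$ as a linear program and dualizes the moment problem. It then uses extreme points and total unimodularity to reach a second-order cone program. Finally, it computes the Lagrangian dual of that program and verifies a saddle point through an auxiliary nonlinear program.

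Our proof borrows several ingredients.

- The worst-case distribution is due to MRZ, who construct it after solving the problem. In proving their Proposition 3, they bound its cost from below at the optimal allowances. Our lower bound is that calculation carried out for arbitrary allowances. The final rearrangement step is also theirs.
- The bound on the expected overrun of one job is due to Scarf (1958). We use the Cauchy–Schwarz proof of Gallego and Moon (1993), who also treat several newsvendor items sharing a budget.
- Bounding a completion time by a sum of individual overruns is a classical device for project networks (Meilijson and Nádas 1979).
- Cumulative weights such as $\pi_i$ appear in the closed-form schedule of Mittal et al. (2014) for interval uncertainty. Schulz and Udwani (2026, Lemma 2) use them in a separable cost bound for that model.

### 1.3. Our Results and Discussion of the Proof

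The theorems below are those of MRZ, and our contribution is the proof. It rests on two observations.

First, charge every overrun of job $i$ at the full rate $\pi_i$, as if no later slack could absorb it. This bounds $f$ from above by a sum of $n$ newsvendor costs.

Second, let job $i$ be long with probability $\kappa/\pi_i$, for a parameter $\kappa$. These probabilities increase with $i$, so the long jobs can be made to form a final segment of the sequence. This gives a lower bound that depends on the allowances only through their sum.

The two bounds agree at the closed-form allowances. When those allowances are nonnegative, they are therefore optimal (Theorem 1). The lower bound holds for every sequence, so nonnegativity for the OV sequence makes OV optimal (Theorem 2). The whole proof consists of §§2–3 and the first four proofs in the appendix.

Section 4 applies the same bounds to the mean-support model. Section 5 recovers the statements of MRZ about their conic programs, including the optimal dual solution in their Theorem 2. Nothing in §§2–4 depends on §5.

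## 2. Pathwise Bounding Approach

We first bound the cost of each realization from both sides.

**Lemma 1.** *For all $\mathbf s,\mathbf p\in\mathbb R^n$ and $k\in\{1,\ldots,n+1\}$,*
$$\sum_{i=k}^n\pi_i(p_i-s_i)\ \le\ f(\mathbf s,\mathbf p)\ \le\ \sum_{i=1}^n\pi_i(p_i-s_i)^+. \tag{3}$$

Next we randomize $k$ so that all allowances have the same expected coefficient in the lower bound. Let $U$ be uniform on $(0,1)$. For $\kappa\in[0,\gamma]$, define
$$Y_i=\pi_i\,\mathbf 1\{U\le\kappa/\pi_i\}.$$
Then $Y_i$ has mean $\kappa$ and standard deviation
$$a_i(\kappa)=\sqrt{\kappa(\pi_i-\kappa)}.$$

**Lemma 2.** *Let $\kappa\in[0,\gamma]$, and let $\tilde{\mathbf p}$ be a random vector with mean $\boldsymbol\mu$, defined on the same probability space as $U$. For every $\mathbf s\in\mathcal S$,*
$$E[f(\mathbf s,\tilde{\mathbf p})]\ \ge\ \kappa B+\sum_{i=1}^n\operatorname{Cov}(Y_i,\tilde p_i).$$

The right side does not involve $\mathbf s$. In each model, we choose $\tilde p_i$ to make its covariance with $Y_i$ as large as possible.

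## 3. The Mean-Variance Model

For $\kappa\in(0,\gamma)$, consider the durations
$$\tilde p_i=\mu_i+\sigma_i\,\frac{Y_i-\kappa}{a_i(\kappa)}. \tag{4}$$
They have the prescribed means and variances, and $\operatorname{Cov}(Y_i,\tilde p_i)=\sigma_ia_i(\kappa)$. Lemma 2 therefore gives, for every $\mathbf s\in\mathcal S$,
$$C(\mathbf s)\ \ge\ E[f(\mathbf s,\tilde{\mathbf p})]\ \ge\ V(\kappa):=\kappa B+\sum_{i=1}^n\sigma_i\sqrt{\kappa(\pi_i-\kappa)}. \tag{5}$$

### 3.1. Optimal Job Allowances

Define the safety factors
$$\eta_i(\kappa)=\frac{\pi_i/2-\kappa}{a_i(\kappa)}=\frac12\left(\sqrt{\frac{\pi_i-\kappa}{\kappa}}-\sqrt{\frac{\kappa}{\pi_i-\kappa}}\right).$$
Each is continuous and strictly decreasing on $(0,\gamma)$ and tends to $+\infty$ as $\kappa\downarrow0$. Moreover, $\eta_n(\kappa)\to-\infty$ as $\kappa\uparrow\gamma$. Hence there is exactly one $\kappa^*\in(0,\gamma)$ for which the allowances
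$$s_i^*=\mu_i+\eta_i(\kappa^*)\,\sigma_i \tag{6}$$
sum to $T$.

**Theorem 1** (MRZ, Theorem 2 and Proposition 3). *In the mean-variance model, suppose that $\mathbf s^*\ge0$. Then $\mathbf s^*$ is optimal for (2), and the optimal value is $V(\kappa^*)$. The distribution (4) with $\kappa=\kappa^*$ is a worst-case distribution for $\mathbf s^*$.*

In view of (5), it is enough to show that $C(\mathbf s^*)\le V(\kappa^*)$. We do this by applying Cauchy–Schwarz to each term of the upper bound in (3).

### 3.2. The Worst-Case Distribution

The shape of (4) explains why so crude an upper bound is exact. At $\kappa=\kappa^*$, the two possible durations of job $i$ are
$$s_i^*\pm r_i,\qquad\text{where}\quad r_i=\frac{\sigma_i\pi_i}{2a_i(\kappa^*)}.$$
The larger one occurs when $U\le\kappa^*/\pi_i$. Thus, once a job overruns its allowance, every later job does too. No delay is ever absorbed, and the two sides of (3) coincide when $k$ is the first job that overruns (or $k=n+1$ if none does).

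### 3.3. Optimal Job Sequence

Reordering the jobs changes (5) only by matching the standard deviations differently with the decreasing coefficients $a_i(\kappa)$. This leads to the sequencing theorem.

**Theorem 2** (MRZ, Theorem 3). *In the mean-variance model, index the jobs so that $\sigma_1\le\cdots\le\sigma_n$, and let $\psi^*$ be the identity permutation. If the allowances (6) for this sequence are nonnegative, then $G(\psi^*)\le G(\psi)$ for every permutation $\psi$.*

No condition is placed on the competing sequences. MRZ (§3.3) show by example that the condition on $\psi^*$ cannot simply be dropped.

## 4. The Mean-Support Model

Now let $\tilde p_i$ have mean $\mu_i$ and lie in $[\ell_i,h_i]$, where $0\le\ell_i<\mu_i<h_i$. The requirement $\ell_i\ge0$ is implicit in MRZ, whose solution may allot exactly $\ell_i$ to job $i$. Put $L_i=h_i-\ell_i$ and $\theta_i=(\mu_i-\ell_i)/L_i$.

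The durations $\tilde p_i=\ell_i+L_i\mathbf 1\{U\le\theta_i\}$ have the prescribed means and supports, and
$$\operatorname{Cov}(Y_i,\tilde p_i)=L_i\big(\min\{\kappa,\theta_i\pi_i\}-\kappa\theta_i\big).$$
By Lemma 2, for every $\mathbf s\in\mathcal S$ and $\kappa\in[0,\gamma]$,
$$C(\mathbf s)\ \ge\ u(\kappa):=\kappa B+\sum_{i=1}^nL_i\min\{(1-\theta_i)\kappa,\ \theta_i(\pi_i-\kappa)\}. \tag{7}$$
For the matching upper bound, a chord of the function $p\mapsto(p-s_i)^+$ replaces Cauchy–Schwarz.

**Theorem 3** (MRZ, Theorem 5). *In the mean-support model with nonnegative supports, suppose that $u$ attains its maximum over $[0,\gamma]$ at some $\hat\kappa\in(0,\gamma)$. Then there is a vector $\mathbf s$ with $\sum_is_i=T$ and*
$$s_i=h_i\ \text{ if }\hat\kappa<\theta_i\pi_i,\qquad s_i=\ell_i\ \text{ if }\hat\kappa>\theta_i\pi_i,\qquad s_i\in[\ell_i,h_i]\ \text{ otherwise}. \tag{8}$$
*Every such vector is optimal for (2), and the optimal value is $u(\hat\kappa)$.*

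**Theorem 4** (MRZ, Theorem 6). *Suppose that all $\theta_i$ are equal, that $L_1\le\cdots\le L_n$, and that the hypotheses of Theorem 3 hold for the sequence $1,\ldots,n$. Then this sequence is optimal.*

## 5. The Conic Programs

MRZ state part of their results in terms of conic programs. We now supply these parts.

Let $\mathcal F$ be specified by intervals $D_i$ containing the durations and by moments $E[\tilde p_i^{\,q}]=M_{iq}$ for $q$ in a finite nonempty set $Q$ of positive integers. For a polynomial $\phi_i(p)=\lambda_i+\sum_{q\in Q}\rho_{iq}p^q$, the expectation $E\phi_i=\lambda_i+\sum_q\rho_{iq}M_{iq}$ is the same for all $F\in\mathcal F$.

Put $\pi_{ij}=j-i$ for $i\le j\le n$, and $\pi_{i,n+1}=\pi_i$. A *block* is a pair $(k,j)$ with $1\le k\le n$ and $k\le j\le n+1$. It contains the jobs $k,\ldots,\min\{j,n\}$, and its *weight* is
$$w_{kj}=\sum_{i=k}^{\min\{j,n\}}e_{ij},\qquad\text{where}\quad e_{ij}=\sup_{p\in D_i}\{\pi_{ij}(p-s_i)-\phi_i(p)\}.$$
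Program (17) of MRZ is
$$\min_{\mathbf s\in\mathcal S,\ \phi_1,\ldots,\phi_n}\ \sum_{i=1}^nE\phi_i\qquad\text{s.t.}\quad w_{kj}\le0\ \text{ for all blocks }(k,j). \tag{9}$$

In the mean-support model, each supremum is attained at an endpoint, and (9) becomes their linear program (31). In the mean-variance model, finiteness of both $e_{ii}$ and $e_{i,n+1}$ forces $\rho_{i2}>0$. Then $e_{ij}=(\pi_{ij}-\rho_{i1})^2/(4\rho_{i2})-\pi_{ij}s_i-\lambda_i$, and (9) becomes their second-order cone program (20).

To state their dual of the latter program, let $\Delta$ be the set of vectors $\boldsymbol\delta\ge0$, indexed by blocks, with $\sum_{k\le i}\sum_{j\ge i}\delta_{kj}=1$ for each job $i$. Given $\boldsymbol\delta\in\Delta$, let $Z_i$ equal $\pi_{ij}$ with probability $\sum_{k\le i}\delta_{kj}$, for $j=i,\ldots,n+1$. Their problem (22) is
$$\max_{\boldsymbol\delta\in\Delta}\min_{\mathbf s\in\mathcal S}g(\mathbf s,\boldsymbol\delta),\qquad g(\mathbf s,\boldsymbol\delta)=\sum_{i=1}^n\Big(\sigma_i\sqrt{\operatorname{Var}Z_i}+(\mu_i-s_i)E[Z_i]\Big). \tag{10}$$

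**Proposition 1** (the remainder of MRZ, Theorem 2). *In the mean-variance model, suppose that $\mathbf s^*\ge0$. Then (9) and (10) both have value $V(\kappa^*)$, and $\mathbf s^*$ is optimal in (9). With $t_0=0$ and $t_i=\kappa^*/\pi_i$, an optimal solution of (10) is*
$$\delta^*_{i,n+1}=t_i-t_{i-1},\qquad \delta^*_{ii}=1-t_i\qquad(i=1,\ldots,n),$$
*with all other entries zero.*

For completeness, we also prove that (9) is exact without any condition on $\mathbf s^*$. This is the only place where we use a duality theorem. The blocks come from MRZ, and standard longest-path potentials replace their total unimodularity argument.

**Proposition 2** (MRZ, §2 and Theorems 1 and 4). *Suppose that, for each $i$, the vector $(M_{iq})_{q\in Q}$ is interior to the set of moment vectors of distributions on $D_i$. Then, for each fixed $\mathbf s$, the infimum in (9) over $\phi_1,\ldots,\phi_n$ equals $C(\mathbf s)$.*

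The interiority hypothesis holds in both of our models.

## 6. Conclusion

When the closed-form allowances are nonnegative, the mean-variance appointment problem has the same value as a budgeted newsvendor problem with shortage costs $\pi_1>\cdots>\pi_n$. The reason is that the adversary can nest the overruns so that no delay is absorbed. The allowance formula and the optimality of OV both follow from this fact. When some $s_i^*$ is negative, (5) remains a valid lower bound, but our argument, like that of MRZ, does not identify an optimal sequence.

## Appendix. Proofs of Analytical Results

### Proof of Lemma 1

Put $x_i=p_i-s_i$. Since $W_m\ge0$, recursion (1) gives $W_m+x_m\le W_{m+1}\le W_m+x_m^+$. Iterating from $W_k\ge0$ on the left and from $W_1=0$ on the right, we get
$$\sum_{i=k}^m x_i\ \le\ W_{m+1}\ \le\ \sum_{i=1}^m x_i^+\qquad(m=1,\ldots,n), \tag{11}$$
where the left sum is zero if $m<k$. Add these inequalities with weight $1$ for $m<n$ and weight $\gamma$ for $m=n$. The indices $m\ge i$ have total weight $\pi_i$, which gives (3). □

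### Proof of Lemma 2

The thresholds $\kappa/\pi_i$ are nondecreasing in $i$. Hence, for each value of $U$, the set $\{i:U\le\kappa/\pi_i\}$ has the form $\{k,\ldots,n\}$, possibly empty. By Lemma 1, $f(\mathbf s,\tilde{\mathbf p})\ge\sum_iY_i(\tilde p_i-s_i)$. Taking expectations,
$$E[f(\mathbf s,\tilde{\mathbf p})]\ \ge\ \sum_i\operatorname{Cov}(Y_i,\tilde p_i)+\kappa\sum_i(\mu_i-s_i).$$
The last term is at least $\kappa B$ because $\sum_is_i\le T$. □

### Proof of Theorem 1

Write $\kappa=\kappa^*$, $a_i=a_i(\kappa^*)$, and $\eta_i=\eta_i(\kappa^*)$. Fix $F\in\mathcal F$ and let $X_i=\tilde p_i-s_i^*$. Since $a_i^2+(\pi_i/2-\kappa)^2=\pi_i^2/4$,
$$E[X_i]=-\sigma_i\eta_i,\qquad E[X_i^2]=\sigma_i^2(1+\eta_i^2)=\Big(\frac{\sigma_i\pi_i}{2a_i}\Big)^2=r_i^2.$$
By Cauchy–Schwarz, $E|X_i|\le r_i$. Using $x^+=(|x|+x)/2$, we obtain
$$\pi_iE[X_i^+]\ \le\ \frac{\pi_i}{2}(r_i-\sigma_i\eta_i)\ =\ \frac{\sigma_i\pi_i\kappa}{2a_i}\ =\ \sigma_ia_i+\kappa(\mu_i-s_i^*). \tag{12}$$
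The last equality holds because $a_i-\kappa\eta_i=\pi_i\kappa/(2a_i)$.

Sum (12) over $i$. The upper bound in Lemma 1 and the equation $\sum_is_i^*=T$ give $E_F[f(\mathbf s^*,\tilde{\mathbf p})]\le V(\kappa^*)$. Thus $C(\mathbf s^*)\le V(\kappa^*)$.

By hypothesis, $\mathbf s^*\in\mathcal S$. By (5), $C(\mathbf s)\ge V(\kappa^*)$ for all $\mathbf s\in\mathcal S$, so $\mathbf s^*$ is optimal with value $V(\kappa^*)$. Both inequalities in (5) are then equalities at $(\mathbf s^*,\kappa^*)$, so (4) is a worst-case distribution. □

### Proof of Theorem 2

Let $\kappa^*$ be the parameter of the sequence $\psi^*$, and let $a_i=a_i(\kappa^*)$, so that $a_1>\cdots>a_n$. Inequality (5) holds for every sequence and every $\kappa\in(0,\gamma)$. Applying it to $\psi$ with $\kappa=\kappa^*$ gives
$$G(\psi)\ \ge\ \kappa^*B+\sum_i\sigma_{\psi_i}a_i\ \ge\ \kappa^*B+\sum_i\sigma_ia_i\ =\ G(\psi^*).$$
The equality is Theorem 1. For the second inequality, sort $\psi$ by adjacent exchanges. Exchanging a pair with $\sigma_{\psi_i}>\sigma_{\psi_{i+1}}$ lowers the sum by $(\sigma_{\psi_i}-\sigma_{\psi_{i+1}})(a_i-a_{i+1})\ge0$. □

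### Proof of Theorem 3

The $i$th summand in (7) has slope $h_i-\mu_i$ to the left of $\theta_i\pi_i$ and slope $\ell_i-\mu_i$ to the right. Hence the left and right derivatives of $u$ at $\hat\kappa$ are, respectively, the largest and smallest values of $\sum_is_i-T$ permitted by (8). At an interior maximum, the first is nonnegative and the second is nonpositive. So some $\mathbf s$ satisfying (8) has sum $T$. Fix any such $\mathbf s$. It lies in $\mathcal S$ because $\ell_i\ge0$.

By convexity, $(p-s_i)^+\le(h_i-s_i)(p-\ell_i)/L_i$ on $[\ell_i,h_i]$. Thus, for every $F\in\mathcal F$,
$$\pi_iE[(\tilde p_i-s_i)^+]-\hat\kappa(\mu_i-s_i)\ \le\ \pi_i\theta_i(h_i-s_i)-\hat\kappa(\mu_i-s_i).$$
The right side is affine in $s_i$ with slope $\hat\kappa-\theta_i\pi_i$, so (8) minimizes it over $[\ell_i,h_i]$. Its values at the two endpoints are $L_i\theta_i(\pi_i-\hat\kappa)$ and $L_i(1-\theta_i)\hat\kappa$. It therefore equals the $i$th summand in (7) at $\hat\kappa$.

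Summing over $i$ and applying Lemma 1 gives $C(\mathbf s)\le u(\hat\kappa)$. Inequality (7) completes the proof. □

### Proof of Theorem 4

Let $\theta$ be the common value of the $\theta_i$. The numbers $b_i=\min\{(1-\theta)\hat\kappa,\ \theta(\pi_i-\hat\kappa)\}$ are nonincreasing in $i$. By (7) and the exchange argument used for Theorem 2,
$$G(\psi)\ \ge\ \hat\kappa B+\sum_iL_{\psi_i}b_i\ \ge\ \hat\kappa B+\sum_iL_ib_i.$$
By Theorem 3, the last expression is the optimal cost of the sequence $1,\ldots,n$. □

### Proof of Proposition 1

*The value of (10) is at most that of (9).* Let $(\mathbf s,\phi_1,\ldots,\phi_n)$ be feasible in (9), and let $\boldsymbol\delta\in\Delta$. Choose $P_i$ with mean $\mu_i$ and variance $\sigma_i^2$, taking it to be an increasing affine function of $Z_i$ unless $Z_i$ is constant. In either case, $\operatorname{Cov}(Z_i,P_i)=\sigma_i\sqrt{\operatorname{Var}Z_i}$. On the event $Z_i=\pi_{ij}$, we have $Z_i(P_i-s_i)\le\phi_i(P_i)+e_{ij}$. Hence
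$$g(\mathbf s,\boldsymbol\delta)=\sum_iE[Z_i(P_i-s_i)]\ \le\ \sum_iE\phi_i+\sum_{(k,j)}\delta_{kj}w_{kj}\ \le\ \sum_iE\phi_i.$$

*The vector $\boldsymbol\delta^*$ achieves at least $V(\kappa^*)$ in (10).* Since $0<t_1<\cdots<t_n<1$, we have $\boldsymbol\delta^*\ge0$. The blocks containing job $i$ have total mass $(1-t_i)+t_i=1$, so $\boldsymbol\delta^*\in\Delta$. Under $\boldsymbol\delta^*$, the variable $Z_i$ is distributed as $Y_i$ with $\kappa=\kappa^*$. Therefore, for all $\mathbf s\in\mathcal S$,
$$g(\mathbf s,\boldsymbol\delta^*)=\sum_i\big(\sigma_ia_i(\kappa^*)+\kappa^*(\mu_i-s_i)\big)\ \ge\ V(\kappa^*).$$

*The vector $\mathbf s^*$ achieves $V(\kappa^*)$ in (9).* Take $\phi_i(p)=\pi_i(p-s_i^*+r_i)^2/(4r_i)$. Since $(x+r)^2\ge4rx^+$ for $r>0$, and $0\le\pi_{ij}\le\pi_i$,
$$\phi_i(p)\ \ge\ \pi_i(p-s_i^*)^+\ \ge\ \pi_{ij}(p-s_i^*).$$
Thus every $e_{ij}\le0$, and the solution is feasible. The moments of $X_i$ in the proof of Theorem 1 give $E\phi_i=\pi_i(r_i-\sigma_i\eta_i)/2$. By the equalities in (12), these terms sum to $V(\kappa^*)$. □

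### Proof of Proposition 2

We use strong duality for the moment problem (Isii 1962; Bertsimas and Popescu 2005, Theorem 2.2). Under the interiority hypothesis, it states that
$$C(\mathbf s)=\inf\Big\{\sum_iE\phi_i:\ \sum_i\phi_i(p_i)\ge f(\mathbf s,\mathbf p)\ \text{ for all }\mathbf p\in D_1\times\cdots\times D_n\Big\}. \tag{13}$$

Call a set of blocks a *$k$-chain* if their job sets partition $\{k,\ldots,n\}$. Fix a $1$-chain. In each of its blocks $(k,j)$, use the left inequality of (11) for $k\le m<j$, and use $W_{j+1}\ge0$ if $j\le n$. Weighting as in Lemma 1 gives
$$f(\mathbf s,\mathbf p)\ \ge\sum_{(k,j)\text{ in the chain}}\ \sum_{i=k}^{\min\{j,n\}}\pi_{ij}(p_i-s_i).$$
Equality holds for the chain whose right endpoints are the indices $j\le n$ with $W_{j+1}=0$, together with $n+1$ if $W_{n+1}>0$. So $f$ is the maximum of these sums. Maximizing over each $p_i$ separately, we see that the constraint in (13) holds exactly when every $1$-chain has nonpositive total weight. In particular, polynomials feasible in (9) are feasible in (13).

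Conversely, take polynomials feasible in (13). Every block belongs to some $1$-chain, so all weights are finite. Let $v_k$ be the largest total weight of a $k$-chain, and put $v_{n+1}=0$. Add $v_i-v_{i+1}$ to $\phi_i$ for each $i$. The objective changes by $v_1\le0$. The weight of block $(k,j)$ becomes $w_{kj}+v_{\min\{j,n\}+1}-v_k$, which is nonpositive by the definition of $v_k$. The new polynomials are thus feasible in (9) and cost no more. □
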